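# Minimal-time Deadbeat Consensus Prediction for High-order Multi-agent Systems with Rational Weights and Random Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long an agent of a discrete-time high-order multi-agent system (MAS) must observe an unknown network before it can predict the consensus vector. The closed-loop matrix is assumed rational with a known denominator $h$, as on every unweighted graph with rational gains. The initial states are assumed independent with bounded densities. For any digraph with a spanning tree and any set of sensed agents, a polynomial-time predictor, given a norm bound and polynomially many bits per sample, stops exactly one step after the fastest predictor that knows the network. An $s$-order agent that senses only itself thus needs $D+1$ samples, where $D$ is the degree of its minimal polynomial, instead of the $2D-s+1$ used by the Hankel rank test. For such an agent in a system with spectral radius one, $D+t$ samples with $O((D^2/t)\log h)$ bits each suffice for every $1\le t\le D$. A matching lower bound for all predictors is proved on unweighted digraphs, for every order $s$, with specified gains and sufficiently large $h$ and $D$.

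## 1. Introduction

Linear consensus protocols drive a multi-agent system (MAS) to agreement using only local interaction (Olfati-Saber & Murray, 2004; Ren, Moore, & Chen, 2007). In general they do so only asymptotically. An agent that must act promptly therefore wants to compute the eventual agreement from a short record of the transient.

Sundaram and Hadjicostis (2007) showed that $D$ samples of an agent's own state suffice once its minimal polynomial, of degree $D$, is known. Kokiopoulou and Frossard (2007) used extrapolation to avoid knowledge of the topology. Yuan, Stan, Shi, Barahona, and Gonçalves (2013) obtained the polynomial from the first rank loss of a Hankel matrix, which takes $2D$ samples. Their method is known as minimum-time consensus. It has been extended to delays (Charalambous et al., 2015), approximate prediction (O'Clery, Yuan, Stan, & Barahona, 2018) and eigenvalue estimation (Hayhoe, Barreras, & Preciado, 2020). Hu, Zhang, Xu, Hu, and Ren (2023) developed it for $s$-order agents, where the test takes $2D-s+1$ position samples.

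In this line of work, not knowing the network roughly doubles the prediction time. However, the Hankel test treats the coefficients of the minimal polynomial as arbitrary real numbers. On an unweighted graph with rational gains they are integers after scaling, and one sufficiently accurate equation can determine many integers. This raises two questions: what is the true minimal time, and what precision does it require?

The contributions are as follows. All of them concern rational dynamics with a known denominator $h$ and independent initial states with bounded densities.

1. For every order, topology and sensing pattern, not knowing the network costs at most one step, given a norm bound and polynomial precision. For an agent that senses only itself, this step is necessary unless networks of larger degree are excluded in advance (Theorem 1).
2. If the spectral radius is one, such an agent needs only $D+\lceil O(D^2\log h/b)\rceil$ samples of $b$ bits, once $b$ exceeds a constant multiple of $D\log h$ (Theorem 2).
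3. This trade-off is optimal up to constants depending on $s$. The converse holds for predictors of unlimited computing power, for specified gains and large $h$ and $D$ (Theorem 3).

The predictors use the lattice reduction of Lenstra, Lenstra, and Lovász (1982), abbreviated LLL. Its use for finding integer relations is classical (Kannan, Lenstra, & Lovász, 1988; Håstad, Just, Lagarias, & Schnorr, 1989), and Stern (1987) applied it to unknown congruential recurrences. Excluding false relations by a union bound goes back to Lagarias and Odlyzko (1985) and Frieze (1986). Gamarnik, Kızıldağ, and Zadik (2021) used this approach for regression from one sample. In the present problem the state is hidden, its dimension is unknown, and the equations are dependent shifts of one trajectory.

Section 2 formulates the problems. Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

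The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm or its induced norm. The norm of a polynomial is that of its coefficient vector. For $f=\sum_k f_kz^k$ and a sequence $y$, put $y[f]=\sum_k f_ky(k)$. The symbols $e_j$, $\mathbf 1$ and $\otimes$ denote a unit vector, the all-ones vector and the Kronecker product. Logarithms are binary.

## 2. Preliminaries and problem formulation

Consider $n$ agents on a digraph with Laplacian $\mathcal L$. An agent is said to *listen to* its in-neighbors. Let $X^{(l)}\in\mathbb R^n$ collect the $l$-order states, and stack them into $X\in\mathbb R^{sn}$. The protocol studied by Hu et al. (2023) is
$$
X(k+1)=WX(k),\qquad W=A\otimes I_n+\omega\, e_s[c_0,\dots,c_{s-1}]\otimes\mathcal L. \tag{1}
$$
Here $\omega<0$ and $c_l>0$. The matrix $A\in\mathbb R^{s\times s}$ has ones on the diagonal, the sampling time $\epsilon>0$ on the superdiagonal, and zeros elsewhere. With $z$ the forward shift, the positions $x=X^{(1)}$ satisfy
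$$
(z-1)^sx=-\beta(z)\mathcal Lx,\qquad \beta(z)=-\omega\sum_{l=0}^{s-1}c_l\epsilon^{s-1-l}(z-1)^l. \tag{2}
$$

**Assumption 1.** The digraph has a directed spanning tree.

**Assumption 2.** The matrix $hW$ has integer entries for a known integer $h\ge2$.

**Assumption 3.** The entries of $X(0)$ are independent and have densities bounded by $1$.

**Assumption 4.** All eigenvalues of $W$ lie in the closed unit disc.

**Definition 1** *(Consensus vector).* Let $p\ge0$ satisfy $p^{\sf T}\mathcal L=0$ and $p^{\sf T}\mathbf 1=1$. Put $\Phi=I_s\otimes p^{\sf T}$ and $E=I_s\otimes\mathbf 1$, so that
$$
\Phi E=I_s,\qquad \Phi W=A\Phi,\qquad WE=EA.
$$
The consensus vector is $\wp=\Phi X(0)$. The consensus trajectory is $A^k\wp$, and $\bar x(k)$ denotes its first entry.

An agent senses the positions of $d$ agents, for example itself alone or itself and its neighbors. Thus $y(k)=Jx(k)$, where $J$ consists of $d$ rows of $I_n$. Let $O_T$ stack the matrices $(e_1^{\sf T}\otimes J)W^k$ for $0\le k<T$. The first $T$ samples form the vector $O_TX(0)$.

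**Definition 2** *(Informed time).* $T_0$ is the least $T$ such that $FO_T=\Phi$ for some matrix $F$.

**Definition 3** *(Minimal polynomial).* For $d=1$, $q$ is the monic polynomial of least degree with $y[q]=0$ for every $X(0)$. Its degree is $D$.

**Definition 4** *(Precision).* Readings $\tilde y(k)$ have precision $b$ if $\|\tilde y(k)-y(k)\|_\infty\le2^{-b}$. The errors may depend arbitrarily on the trajectory. The algorithms receive rational readings.

**Remark 1.** On an unweighted graph, $h$ depends only on the gains and $\epsilon$. Replacing the density bound by $\varrho>1$ costs $\log\varrho$ more bits, by rescaling. Hence arbitrary initial states are covered after a small independent perturbation.

**Problem 1** *(Minimal time).* Find the least number of samples from which $\wp$ can be predicted without knowing $\mathcal L$ or $n$.

**Problem 2** *(Time and precision).* For $d=1$, find the precision needed for prediction from $D+t$ samples.

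## 3. Main technical result

Three lemmas are needed. We also use the Mahler measure $\mathcal M(f)=|f_m|\prod_j\max(1,|z_j|)$ of a polynomial of degree $m$ with roots $z_j$. It is multiplicative and satisfies (see Mignotte, 1974)
$$
2^{-m}\|f\|_1\le\mathcal M(f)\le\|f\|. \tag{3}
$$

**Lemma 1.** *Let Assumption 1 hold.*

*(i) $\Phi$ is the only matrix $\Psi$ with $\Psi W=A\Psi$ and $\Psi E=I_s$.*

*(ii) If $d=1$, then $q=(z-1)^sq_0$ with $q_0(1)\ne0$, and $T_0=D$. Moreover,*
$$
\epsilon^l\wp_{l+1}=y[q_0\rho_l],\qquad 0\le l<s, \tag{4}
$$
*where $\rho_l$ is the Taylor polynomial of order $s-1$ of $(z-1)^l/q_0(z)$ at $1$.*

*Proof.* The decomposition $\mathbb R^{sn}=\operatorname{ran}E\oplus\ker\Phi$ is $W$-invariant. If $WX=X$, then $X^{(l)}=0$ for $l\ge2$ and $\mathcal LX^{(1)}=0$, so $X\in\operatorname{ran}E$. Hence $W-I$ is invertible on $\ker\Phi$. Since $\Psi(W-I)^s=(A-I)^s\Psi=0$, the matrix $\Psi$ vanishes on $\ker\Phi$. It agrees with $\Phi$ on $\operatorname{ran}E$, which proves (i).

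The outputs from $\operatorname{ran}E$ are exactly the polynomial sequences of degree less than $s$. The outputs from $\ker\Phi$ have a minimal annihilator $q_0$ with $q_0(1)\neq0$. This gives the factorization. It also gives (4), because $q_0\rho_l\equiv(z-1)^l$ modulo $(z-1)^s$. Thus $T_0\le D$.

Conversely, if $y[f]=\wp_s$ for every $X(0)$, then $f$ is a nonzero multiple of $(z-1)^{s-1}q_0$. Its degree is therefore at least $D-1$. ∎

**Lemma 2.** *Under Assumption 3, every integer matrix $U$ of rank $r$ satisfies $\Pr(\|UX(0)\|_\infty\le\tau)\le(2\tau)^r$.*

*Proof.* Choose a nonsingular $r\times r$ submatrix, and condition on the entries of $X(0)$ outside its columns. Its determinant has modulus at least $1$. The corresponding $r$ entries of $UX(0)$ therefore have joint density at most $1$. ∎

**Lemma 3.** *Let $Y$ have $m$ columns, and let $\|\tilde Y-Y\|\le\delta$ with $\tilde Y$ and $\delta>0$ rational. Compute an LLL-reduced basis of*
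$$
\{(a,\tilde Ya/\delta):a\in\mathbb Z^m\}, \tag{5}
$$
*and call a lattice vector short if its norm is at most $R$.*

*(i) Every short vector satisfies $\|a\|\le R$ and $\|Ya\|\le2R\delta$.*

*(ii) If $\ker Y$ contains $r$ independent integer vectors of norm at most $2^{-m/2}R$, then the first $r$ basis vectors are short.*

*Proof.* Part (i) is the triangle inequality. The vectors in (ii) give $r$ independent lattice vectors of norm at most $2^{(1-m)/2}R$. By Lenstra et al. (1982, Proposition 1.12), each of the first $r$ reduced vectors is at most $2^{(m-1)/2}$ times as long as the longest of any $r$ independent lattice vectors. ∎

The reduced basis is computable in time polynomial in the input length. We can now solve Problem 1.

**Theorem 1.** *Let Assumptions 1–3 hold, let a bound $\alpha\ge\|hW\|_\infty$ be known, and let $0<\eta<1$.*

*(i) There is a polynomial-time predictor, using only $s,\epsilon,h,\alpha,b$ and the readings, with the following property. Suppose that*
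$$
b\ge C d^2T_0^3\log\alpha+\log(1/\eta),
$$
*where $C$ is an absolute constant. Then, with probability at least $1-\eta$, the predictor stops after exactly $T_0+1$ samples and returns a rational $F$ with $FO_{T_0}=\Phi$. Applied to exact samples, $F$ gives $\wp$ exactly. Applied to the readings, it has error at most $\alpha^{4dT_0^2}2^{-b}$ in each entry.*

*(ii) Even when the network is known, any measurable function of fewer than $T_0$ exact samples equals $\wp$ with probability zero.*

*(iii) Let $d=1$. Suppose that a predictor almost surely makes no wrong announcement on some network of degree $D'>D$ with standard Gaussian initial state. Then, on a network of degree $D$, it stops within $D$ exact samples with probability zero.*

*Proof.* There are three steps.

*Step 1: Recover all linear relations among the samples.* After $N$ samples, put $m=dN$. Let $Y$ be the row vector with entries $h^ky_j(k)$, $k<N$. Then $Y^{\sf T}=UX(0)$, where $U$ is the integer matrix obtained by multiplying the $k$-th block of $O_N$ by $h^k$.

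The rows of $U$ have norm at most $\alpha^N$, and $\alpha\ge h$ because $1$ is an eigenvalue of $W$. By Cramer's rule and Hadamard's inequality, the left kernel of $U$ has a basis of integer vectors of norm at most $m\alpha^{Nm}$.

Apply Lemma 3 with $R=2^mm\alpha^{Nm}$ and $\delta=mh^N2^{-b}$. By Lemma 2, the probability that some integer $a$ satisfies
$$
\|a\|\le R,\qquad a^{\sf T}U\ne0,\qquad |Ya|\le2R\delta
$$
is at most $(2R+1)^m\,4R\delta$. The sum of these bounds over $N\le T_0+1$ is at most $\alpha^{Cd^2T_0^3}2^{-b}\le\eta$.

Outside this event, the short basis vectors yield a basis of the left kernel of $U$. The predictor thus knows the left kernel of $O_N$ exactly for each $N\le T_0+1$.

*Step 2: Extract the consensus vector from the relations.* With $T=N-1$, the predictor looks for $F\in\mathbb Q^{s\times dT}$ such that
$$
\big([\,0,\ F\,]-A[\,F,\ 0\,]\big)O_{T+1}=0,\qquad FO_TE=I_s, \tag{6}
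$$
where $0$ is an $s\times d$ block. The first condition depends only on the left kernel of $O_{T+1}$. In the second, $O_TE$ has the known blocks $\mathbf 1e_1^{\sf T}A^k$. So (6) is a known rational linear system in $F$.

The first condition says that $FO_TW=AFO_T$. By Lemma 1(i), system (6) is equivalent to $FO_T=\Phi$. It first becomes solvable at $T=T_0$, and the predictor then returns its solution of least Frobenius norm.

To bound the error, put $m_0=dT_0$, and note that $s\le m_0$. The entries of $\Phi$ lie in $[0,1]$. Cramer's rule, applied to a maximal nonsingular submatrix of the integer-scaled $O_{T_0}$, gives a solution with entries at most $m_0\alpha^{T_0(m_0+1)}$ in modulus. The error of the returned solution is therefore at most
$$
m_0^{5/2}\alpha^{T_0(m_0+1)}2^{-b}\le\alpha^{4dT_0^2}2^{-b}.
$$

*Step 3: Prove the lower bounds.* If $N<T_0$, some $v\in\ker O_N$ has $\Phi v\ne0$. Along any line parallel to $v$, the samples are constant and $\wp$ is injective. A prediction is thus correct at no more than one point of that line. Fubini's theorem proves (ii).

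For (iii), let $N\le D$. By (ii) and Lemma 1(ii), the predictor stops at time $N$ with probability zero on the network of degree $D'$. There the samples have an everywhere positive density on $\mathbb R^N$, so the stopping set is Lebesgue-null. On the network of degree $D$ the rows of $O_N$ are independent, so the samples have a density and almost surely avoid that set. ∎

For Problem 2, the next algorithm tests each candidate polynomial on several shifts of the record. More shifts allow lower precision.

---

**Algorithm 1.** Consensus prediction from an agent's own readings

**Input:** readings of precision $b$, the parameters $s,\epsilon,h$, and $\eta\in(0,1)$ with $b'=b-\log(1/\eta)>0$.

For $j=1,2,\dots$:

1. Put $t_j=\lceil27j^2\log h/b'\rceil$. If $t_j>j$, report insufficient precision and stop.
2. From $j+t_j$ readings, form $\tilde Y=[h^{r+k}\tilde y(r+k)]$ with $0\le r<t_j$ and $0\le k\le j$.
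3. Reduce the lattice (5), taking $R=h^{3j}$ and $\delta=R2^{-b}$.
4. If the first basis vector is short, let $a$ be its integer part. Return the monic multiple of $\sum_k a_kh^kz^k$ as $q$, evaluate (4) on the readings, and stop.

---

**Theorem 2.** *Let $d=1$ and let Assumptions 1–4 hold. With probability at least $1-\eta$, Algorithm 1 returns no incorrect polynomial. If $b'\ge27D\log h$, then on the same event it returns $q$, in polynomial time, after exactly*
$$
D+\left\lceil\frac{27D^2\log h}{b'}\right\rceil
$$
*samples. Its estimates of $\epsilon^l\wp_{l+1}$, $0\le l<s$, then have error at most $(6h)^{sD}2^{-b}$.*

*Proof.* There are three steps.

*Step 1: Show that the true polynomial is detected.* Put $Q(z)=h^Dq(z/h)$. This is a monic rational divisor of the characteristic polynomial of $hW$, so it has integer coefficients. Its roots have modulus at most $h$, hence $\|Q\|\le(1+h)^D$.

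At a stage $j$ with $t=t_j\le j$, the exact matrix $Y$ satisfies
$$
\|\tilde Y-Y\|\le(j+1)h^{2j}2^{-b}\le\delta .
$$
At stage $D$, the coefficient vector of $Q$ lies in $\ker Y$, and $2^{(D+1)/2}(1+h)^D\le R$. If this stage is carried out, Lemma 3 shows that the first basis vector is short.

*Step 2: Exclude false polynomials.* Fix a stage $j\le D$ with $t\le j$. Regard a nonzero integer vector $a$ with $\|a\|\le R$ as a polynomial, and put
$$
r=D-\deg\gcd(a,Q).
$$
We have $Ya=UX(0)$, where $U$ has the integer rows $(e_1^{\sf T}\otimes J)\,a(hW)(hW)^l$ for $l<t$. A combination of these rows with coefficient polynomial $f$ vanishes exactly when $Q$ divides $af$. Hence $U$ has rank $\min(r,t)$, and Lemma 2 gives
$$
\Pr(\|Ya\|\le2R\delta)\le(4R^22^{-b})^{\min(r,t)}. \tag{7}
$$

The number of candidates with $r\ge t$ is at most $(2R+1)^{j+1}\le R^{3j}$.

For $1\le r<t$, the bound (7) is weaker, but there are fewer candidates. Write $a=gv$, where $g$ is a monic integer divisor of $Q$ of degree $D-r$. Since $D\le j+r\le2j$, there are at most $D^r\le R^r$ choices of $g$. The integer polynomial $v$ has degree at most $j-D+r\le r$. By (3), its coefficients are at most $2^rR$ in modulus. There are thus at most $(2^{r+1}R+1)^{r+1}\le R^{4r}$ choices of $v$.

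The definition of $t_j$ gives $2^{-b}\le\eta R^{-9j/t}$. The probability that any candidate with $r\ge1$ satisfies $\|Ya\|\le2R\delta$ is therefore at most
$$
(4R^{2+3j/t}2^{-b})^t+\sum_{r=1}^{t-1}(4R^72^{-b})^r\le\sum_{r=1}^{t}\left(\frac{4\eta}{R^2}\right)^r\le\frac{\eta}{8^j}.
$$
These bounds sum to less than $\eta$ over $j$. Outside the exceptional event, every nonzero short vector at a stage $j\le D$ is a multiple of $Q$. So no polynomial is returned before stage $D$, and stage $D$, if carried out, returns $q$. The condition $b'\ge27D\log h$ ensures that $t_j\le j$ for all $j\le D$.

*Step 3: Bound the prediction error.* Put $m=D-s$. The number $h^mq_0(1)$ is the value at $h$ of the integer polynomial $Q/(z-h)^s$. It is nonzero, so $|q_0(1)|\ge h^{-m}$.

By Assumption 4, $\|q_0\|_1\le2^m$, and the Taylor coefficients of $q_0$ at $1$ have modulus at most $3^m$. By induction, the $k$-th Taylor coefficient of $1/q_0$ has modulus at most $h^m(2(3h)^m)^k$. Therefore
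$$
\|q_0\rho_l\|_1\le2^m\,s\,4^s(3h)^{sm}\le(6h)^{sD},
$$
and (4) gives the claimed error. ∎

**Remark 2.** Algorithm 1 recovers $q$ exactly. With exact samples, its recurrence gives every future value $y(k)$, and hence the individual disagreement $y(k)-\bar x(k)$. Both prediction tasks of Hu et al. (2023) are thus solved from $D+1$ samples.

We next show that the precision in Theorem 2 cannot be reduced by more than a constant factor. Consider the gains
$$
\epsilon=1,\qquad \omega=-1/h,\qquad c_l=\binom sl, \tag{8}
$$
for which Assumption 2 holds on every unweighted digraph.

**Theorem 3.** *For every $s\ge1$ there exist $h_0$ and $D_0$ with the following property. Let $h\ge h_0$, $D\ge D_0$, $1\le t\le D$, and*
$$
b\le\frac{D^2\log h}{1600\,s^3\,t}. \tag{9}
$$
*Use the gains (8), standard Gaussian initial states, and independent reading errors uniform on $[-2^{-b},2^{-b}]$.*

*For every predictor that uses $D+t$ own readings, possibly randomized, there is an unweighted digraph with $O(hD^2)$ agents, and an observing agent in it, such that:*

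- *Assumptions 1–4 hold, and the agent's minimal polynomial has degree at most $D$;*
- *with probability at least $1/3$, the error in predicting $\bar x(0)$ is at least $h^{-D}$.*

*For $s=1$, the error $h^{-D}$ can be replaced by $1/(4\sqrt h)$, which is one quarter of the standard deviation of the consensus value.*

*Proof.* We construct many networks whose early samples have almost the same distribution. A change of consensus value is then hidden in the remaining samples by moving to another network of the family.

Put
$$
m=\lfloor D/s\rfloor-3,\quad M=\lfloor m/6\rfloor,\quad K=s(m+1),\quad B=h^M,\quad \kappa=B^{-4}.
$$
For large $D$ we have $D\le7sM$. In this proof $C$ denotes constants depending only on $s$. Choose $h_0$ so large that each of the finitely many bounds $C^m$ below is at most $B^{1/16}$. All $o(1)$ terms refer to $D\to\infty$ and are uniform in $h,t,b$.

*Step 1: Construct a family with integer weights.* Put $j_0=m-M$ and let $a=(a_j)_{j_0<j\le m}\in\{1,\dots,B^2\}^M$. Partition $[0,1)$ into the following consecutive labeled pieces.

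| Length | Label |
|---|---|
| $1-1/B$ (the main piece) | $m+1$ if $s=1$, and "leader" if $s\ge2$ |
| $\kappa a_j$, for $j_0<j\le m$ | $j$ |
| $\kappa$ | "leader" |
| the remainder | $j_0$ |

We realize this partition as a layered digraph, using the interval algorithm of Han and Hoshi (1997). The observer, agent $0$, forms layer $0$. There is also a leader, who listens to nobody.

Layer $k\ge1$ contains one *interval node* for each $h$-adic interval of length $h^{1-k}$ that is not contained in a single piece. Each piece also has a *lane*, which has one node per layer starting at layer $1$. A lane with label $j$ ends at layer $j-1$, and a leader lane ends at layer $m$. The edges are as follows.

- Agent $0$ listens to the node $[0,1)$ with weight $h$.
- An interval node listens to each of its $h$ subintervals with weight $1$. A subinterval contained in a piece is replaced by that piece's lane node in the next layer, and parallel weights are added.
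- A lane node listens with weight $h$ to the next node of its lane. The last node listens instead to agent $0$ if the label is a number, and to the leader otherwise.

All endpoints are multiples of $h^{-4M}$, so no interval nodes remain at layer $4M+1$. This happens before any lane ends. Each layer has $O(M)$ nodes, so there are $O(D^2)$ nodes in total.

The matrix $P=I-\mathcal L/h$ is stochastic. Its walk from agent $0$ first returns at time $j$ with probability $\varphi_j$, the length of the piece labeled $j$. With the remaining probability $\theta$, it reaches the leader at time $m+1$. Here $\theta=\kappa$ if $s=1$, and $\theta=1-1/B+\kappa$ otherwise. Writing $\pi_l=e_0^{\sf T}P^l$, we have
$$
\pi_{m+1}=\sum_j\varphi_j\pi_{m+1-j}+\theta\, e_{\rm leader}^{\sf T}. \tag{10}
$$

Let $\xi$ be the delay operator and put $G=1-(1-\xi)^s$. With the gains (8), equation (2) becomes
$$
x(k)=(GPx)(k),\qquad k\ge s. \tag{11}
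$$
The leader's position is $\bar x$, and $G\bar x=\bar x$. Iterating (11) and using (10) gives
$$
y(k)=\sum_j\varphi_j(G^jy)(k)+\theta\bar x(k),\qquad k\ge K. \tag{12}
$$
So the minimal polynomial of agent $0$ has degree at most $K+s$.

The leader is the root of a spanning tree. Every eigenvalue $\mu\notin\{0,1\}$ of $P$ satisfies $\sum_j\varphi_j\mu^{-j}=1$. Since $\sum_j\varphi_j(2^s-1)^j<1$, we get $|\mu|<1/(2^s-1)$. The corresponding eigenvalues of $W$ solve $z^s=\mu(z^s-(z-1)^s)$, and therefore lie in the open unit disc. The values $\mu=0$ and $\mu=1$ give only $z=0$ and $z=1$. Thus Assumption 4 holds.

*Step 2: Remove the weights.* Replace each node by $h$ copies. Replace an edge of weight $w$ by a $w$-regular directed bipartite graph between the two sets of copies. Join the copies of the leader by a complete graph. The result is unweighted and has a spanning tree.

The averages over copies evolve according to the weighted network. On vectors whose averages all vanish, the new stochastic matrix is nilpotent. Indeed, it maps them to zero at the copies of agent $0$ and of the leader, and the rest of the graph is acyclic. So Assumption 4 is preserved.

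By (11), a copy of agent $0$ equals the average of those copies at all times $k\ge s$. Its minimal polynomial thus has degree at most $K+2s\le D$. For $k<s$, it differs from the average by a Gaussian vector that is independent of all the averages and whose law does not depend on $a$. A predictor can simulate this vector.

Multiplying the averages by $\sqrt h$ makes their initial states standard Gaussian. It therefore suffices to work with the weighted networks, with reading errors uniform on $[-\delta,\delta]$, where $\delta=\sqrt h\,2^{-b}$. We will show that the error is at least $\tau/2$ with probability at least $1/3$, where
$$
\tau=\kappa/(2\theta).
$$
This proves the theorem, since $\tau/(2\sqrt h)\ge h^{-D}$, and $\tau=1/2$ when $s=1$.

*Step 3: Compare the laws of the early samples.* Let $u=(y(0),\dots,y(K-1))$, and let $\Sigma_a$ be the covariance of $(u,\wp)$ on network $a$. We claim that
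$$
\|\Sigma_a-\Sigma_{a'}\|\le C^m/B,\qquad C^{-m}I\preceq\Sigma_a\preceq C^mI. \tag{13}
$$

By (11), $y(k)$ is a linear combination of the numbers $\pi_lx(r)$ with $l\le k$ and $r<s$. The coefficients do not depend on $a$, and their moduli sum to at most $2^{sk}$. This gives the upper bound on $\Sigma_a$. It also shows that $\Sigma_a$ depends on $a$ only through the inner products of the vectors $\pi_l$, $l<K$, and $e_{\rm leader}^{\sf T}$.

The walks on all the networks agree until they reach the interval node $[1-1/B,1)$. This happens within $K$ steps with probability at most $K/B$. The inner products therefore differ by $O(K/B)$, which proves the first bound in (13).

For the lower bound, every polynomial $f(\xi)$ of degree less than $K$ has a unique expansion
$$
f=\sum_{l=0}^mG^l\psi_l,\qquad \deg\psi_l<s,\qquad \|\psi_l\|\le C^m\|f\|. \tag{14}
$$
The norm bound follows from
$$
\psi_l(\xi)=\frac1{2\pi i}\oint_{|v|=3}\frac{f(v)}{G(v)^{l+1}}\,\frac{G(v)-G(\xi)}{v-\xi}\,dv,
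$$
because $|G(v)|\ge1$ on the contour.

Set the leader's state to zero. Any vector $\chi(\xi)$ of polynomials of degree less than $s$, with zero leader entry, defines a solution of (11) with generating function $(I-GP)^{-1}\chi$. Decomposing the walk at its returns shows that the output has generating function
$$
\frac{\sum_{l=0}^mG^l\mu_l\chi}{1-\sum_j\varphi_jG^j}.
$$
Here $\mu_l$ is the sub-probability distribution at time $l$ of the walk that has not yet returned. It is supported on layer $l$ and has mass at least $1/2$.

Given a target $u$, expand $(1-\sum_j\varphi_jG^j)\sum_ku_k\xi^k$ modulo $\xi^K$ as in (14). Set $\chi=\psi_l/(\mu_l\mathbf 1)$ on layer $l$. This produces $u$ from an initial state of norm at most $C^m\|u\|$. A prescribed leader state $\wp$ is handled by first subtracting its contribution from $u$. So the map $X(0)\mapsto(u,\wp)$ has a right inverse of norm at most $C^m$, and (13) follows.

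By (13), the Gaussian relative entropy formula and Pinsker's inequality, the laws of $(u,\wp)$ on any two networks are within $o(1)$ in total variation. Fix one of them as the *reference law*.

*Step 4: Find an integer change of network that hides a change of consensus.* In this step assume that $\delta<1/B$. Let $T=D+t-K$ be the number of remaining samples, so that $T<t+3s\le4st$. From (9), $D\le7sM$ and $2^{-b}\le\delta<1/B$, we obtain, for large $D$,
$$
T\le M/8,\qquad \delta^{-T}\le B^{M/8}. \tag{15}
$$
Since $T\le j_0$, the terms $(G^jy)(K+r)$ in (12) involve only $u$ when $r<T$. The remaining samples therefore have the form
$$
y(K+r)=\phi_r(u)+\kappa(\Gamma a)_r+\theta\bar x(K+r),\qquad 0\le r<T. \tag{16}
$$
Here $\phi_r$ does not depend on $a$, and $\Gamma=\Gamma(u)\in\mathbb R^{T\times M}$ has entries
$$
\Gamma_{rj}=\big((G^j-G^{j_0})y\big)(K+r).
$$
We claim that, with probability $1-o(1)$ under the reference law, there exists $g\in\mathbb Z^M$ with
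$$
\|g\|\le B,\qquad \|\Gamma g-\tfrac12\mathbf 1\|\le\delta/2. \tag{17}
$$

For $w\in\mathbb R^T$ and $\gamma\in\mathbb R^M$, the number $w^{\sf T}\Gamma\gamma$ is a linear form in $u$. Its coefficients are those of
$$
\Big(\sum_rw_r\xi^{T-1-r}\Big)\sum_j\gamma_j(G^j-G^{j_0}).
$$
By (3) and (14), this polynomial has norm at least $C^{-m}\|w\|\|\gamma\|$. Put $R=B^{1/8}$. By (13), the Gaussian vector $\Gamma^{\sf T}w$ has covariance at least $(\|w\|/R)^2I$. Moreover, $\|\Gamma\|\le R$ with probability $1-o(1)$, by Markov's inequality.

Put $\vartheta=M/B$, and fix $w$ with $\|w\|\ge1/(2R)$. Then $\Gamma^{\sf T}w$ has an independent Gaussian summand whose coordinates are independent with standard deviation $1/(2R^2)$. The density of each such coordinate modulo $1$ is at most $1+2R^2$. Hence
$$
\Pr\big(\operatorname{dist}(\Gamma^{\sf T}w,\mathbb Z^M)\le2\vartheta\big)\le\big(4\vartheta(1+2R^2)\big)^M\le B^{-M/2}.
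$$
The shell $1/(2R)\le\|w\|\le M/\delta$ has a $(\vartheta/R)$-net of size at most $(3RB/\delta)^T$. By (15), this is at most $B^{3M/8}$. Consequently, with probability $1-o(1)$,
$$
\|\Gamma\|\le R\quad\text{and}\quad\operatorname{dist}(\Gamma^{\sf T}w,\mathbb Z^M)>\vartheta\ \text{ for all } w \text{ in the shell}. \tag{18}
$$

Assume (18), and equip $\mathbb R^M$ with the inner-product norm
$$
|g|_*^2=\|g\|^2/B^2+\|\Gamma g\|^2/\delta^2 .
$$
A nonzero integer vector of dual norm at most $M$ could be written as $v+\Gamma^{\sf T}w$, with $\|v\|\le\vartheta$ and $\|w\|\le M/\delta$. Then $\|\Gamma^{\sf T}w\|\ge1/2$, so $w$ lies in the shell. This contradicts (18).

The transference theorem of Banaszczyk (1993) states that the covering radius of a rank-$M$ lattice, multiplied by the length of a shortest nonzero dual vector, is at most $M/2$. Every real vector is therefore within $|\cdot|_*$-distance $1/2$ of $\mathbb Z^M$.

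Applying (18) to unit vectors shows that the least singular value of $\Gamma$ exceeds $\vartheta$. So $\Gamma g^\circ=\frac12\mathbf 1$ has a real solution with $\|g^\circ\|\le\sqrt T/(2\vartheta)\le B/2$. An integer vector nearest to $g^\circ$ in the norm $|\cdot|_*$ satisfies (17).

*Step 5: Conclude by indistinguishability.* First let $\delta<1/B$, and choose $a$ uniformly from $\{1,\dots,B^2\}^M$. By Step 3, at a cost of $o(1)$ in total variation, we may take $(u,\wp)$ to follow the reference law independently of $a$. The remaining samples are given by (16). Let $\zeta$ be their reading errors.

Let $g=g(u)$ be the first solution of (17) in a fixed enumeration, or zero if none exists. Consider the map
$$
(u,\wp,a,\zeta)\longmapsto\big(u,\ \wp+\tau e_1,\ a-g,\ \zeta+\kappa(\Gamma g-\tfrac12\mathbf 1)\big).
$$
Since $\theta\tau=\kappa/2$, equation (16) shows that this map preserves every reading. It increases $\bar x(0)$ by $\tau$. When (17) holds, its effect on the law in total variation is bounded as follows.

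- The shift of $a$ contributes at most $\|g\|_1/B^2=o(1)$.
- The shift of $\zeta$ contributes at most $\kappa\sqrt T=o(1)$.
- For $s\ge2$, the shift of $\wp$ contributes at most $C^m\kappa=o(1)$, by (13).
- For $s=1$, $u$ is independent of the standard normal $\wp$, because the leader is at distance $m+1=K$ from the observer. The shift of $\wp$ contributes at most $\tau/\sqrt{2\pi}<1/5$.

The event that the prediction error is below $\tau/2$ is disjoint from its preimage under the map. Its probability is thus at most $\frac12(1+\frac15)+o(1)<\frac23$. Since this is an average over $a$, some network has failure probability at least $1/3$.

Now let $\delta\ge1/B$, and fix any $a$. The vector $\pi_l$ gives the leader mass at most $l\theta$. Raising the leader's initial position by $\tau$ therefore changes each of the first $2D$ samples by at most $C^m\kappa$. Subtract these changes from the reading errors. The resulting map preserves the readings and changes the law by at most $1/5+o(1)$, so the same argument applies. ∎

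Theorems 2 and 3 together answer Problem 2 for the gains (8).

**Corollary 1.** *Use the gains (8) and standard Gaussian initial states. Let $h\ge h_0$, $D\ge D_0$ and $1\le t\le D$. Consider all unweighted networks that satisfy Assumptions 1 and 4 and in which the observer has degree at most $D$. The least precision at which $D+t$ own readings give $\bar x(0)$ with error below $h^{-D}$, with probability at least $3/4$ on each such network, is*
$$
\Theta\!\left(\frac{D^2}{t}\log h\right).
$$
*The constants depend only on $s$, and the upper bound is attained in polynomial time.*

**Remark 3.** The randomness in Assumption 3 cannot be dropped. Suppose that two networks have coprime polynomials $q_0$, each of degree $D-s$. Every sequence of length $2(D-s)$, including a nonzero constant one, is then a difference of disagreement outputs of the two networks. Suitable initial states give the same $2(D-s)$ samples but different consensus values.

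**Remark 4.** Nor can Assumption 2 be dropped. Let $s=1$ and let all agents be sensed, so that $T_0=1$. Suppose that $W$ has positive real entries and that the initial disagreement $w$ generates a Krylov space of dimension $n-1$. For $N<n$, there is a vector $v$ orthogonal to $\mathbf 1,w,\dots,W^{N-2}w$ but not to $\sum_{k\ge0}W^kw$. For small $\lambda\ne0$, the stochastic matrix $W+\lambda\mathbf 1v^{\sf T}$ gives the same $N$ samples and a different consensus value. Arbitrary real weights thus require $n$ steps in a setting where Theorem 1 uses two.

## 4. Numerical examples

The figures below are exact calculations or consequences of the theorems. No simulation is involved.

The informed time can be bounded from the graph. Suppose that $p^{\sf T}$ lies in the row span of $J,J\mathcal L,\dots,J\mathcal L^{\nu-1}$. By (2), for $l<\nu$ and $r<s$,
$$
y\big[z^r(z-1)^{sl}\beta^{\nu-1-l}\big]=(-1)^lJ\mathcal L^l\,x\big[z^r\beta^{\nu-1}\big].
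$$
The left side uses at most $s\nu$ samples. These samples therefore determine $\bar x[z^r\beta^{\nu-1}]$ for all $r<s$. Since $\beta(1)\ne0$, they determine $\wp$. Hence
$$
T_0\le s\nu. \tag{19}
$$

*A five-agent network.* In the fourth-order example of Hu et al. (2023), $h=10$. The minimal polynomial of $\mathcal L$ at agent 1 is $\lambda(\lambda-2)(\lambda^2-6\lambda+7)$. Its four distinct roots give four pairwise coprime factors $(z-1)^4+\lambda\beta(z)$ of $q$, so $D=16$. (The polynomial listed in that paper has degree 14.) If agent 1 also senses its neighbors 3 and 4, then (19) holds with $\nu=3$.

| Predictor | Sensed agents | Samples |
|---|---|---|
| Hankel rank test in exact arithmetic | 1 | 29 |
| Algorithm 1 with $t_D=1$ | 1 | 17 |
| Fastest predictor that knows the network | 1 | 16 |
| Theorem 1 | 1, 3, 4 | at most 13 |

For 17 samples, Theorem 2 asks for about $2.3\times10^4$ bits. The constant has not been optimized. Such precision is available in digitally computed iterations but not from physical sensors.

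*Dense random networks.* Take an Erdős–Rényi graph, directed or undirected, with fixed edge probability $\rho\in(1/2,1)$. Let each agent sense itself and its in-neighbors. With probability $1-e^{-\Omega(n)}$, there is a spanning tree, and every agent has at least $(\rho-\frac12)n$ more neighbors than non-neighbors.

Condition on one agent's neighborhood. The adjacency block with rows indexed by its neighbors and columns by its non-neighbors has independent entries. By the standard argument of Odlyzko (1988), each column lies in the span of the preceding ones with probability at most $\rho^{(\rho-1/2)n}$. So, with probability $1-e^{-\Omega(n)}$, the block has full column rank for every agent, and (19) holds with $\nu=2$. Under the hypotheses of Theorem 1, each agent then predicts the consensus vector within $2s+1$ steps, regardless of $n$.

## 5. Conclusion

For high-order MASs with rational dynamics and random initial states, not knowing the network delays exact consensus prediction by at most one step, provided that the readings are sufficiently precise. For an agent using only its own history, this roughly halves the time of the Hankel test when $D$ is large compared with $s$. When the spectral radius is one, waiting $t\le D$ steps beyond the informed time lowers the sufficient precision to order $(D^2/t)\log h$. This order is also necessary in the worst case for the gains (8) with large $h$ and $D$.

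The lower bound uses directed networks with up to $O(hD^2)$ agents. It remains open whether undirected networks, or networks with only $O(D)$ agents, allow polynomial-time prediction at lower precision.
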